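\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\ep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title[Long-term optimal therapy in an HIV model]{Long-term optimal therapy
in an HIV model with trilinear immune growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allali, Harroudi and Torres proved that their two-drug HIV treatment problem
has an optimal control pair and derived necessary conditions for it. We
determine the optimal pairs, up to boundary layers at the two ends of the
treatment period, in three parameter regimes. The first is given by explicit
inequalities and contains the rates of their simulations, with arbitrary drug
costs. In the second, the CTL killing rate and the cost of the first drug are
small. In the third, both costs are large and an explicit stability criterion
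holds. We assume that the initial data are positive, that a positive steady
state exists, and that infected cells die at least as fast as healthy ones
(strictly faster in the second regime). Every optimal pair is then
exponentially close to an explicit constant therapy, and the second drug is
exactly zero outside two intervals of bounded length. In the third regime the
optimal pair is unique for every horizon. We also show that uniqueness fails
for some data, and we correct the published local stability result for the
chronic steady state.
\end{abstract}

\maketitle

\section{Introduction}

The human immunodeficiency virus (HIV) infects the CD4$^+$ T cells whose help
is needed by cytotoxic T lymphocytes (CTLs) and by antibody-producing cells.
Therapy protects these helper cells, but it also removes the antigen that
sustains the immune response. Culshaw, Ruan and Spiteri \cite{CRS} studied
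this trade-off by optimal control, using a trilinear CTL growth term. Allali,
Harroudi and Torres added free virus \cite{AHT18} and then antibodies
\cite{AHT}. Theorems 4.1 and 4.2 of \cite{AHT} give the existence of an
optimal pair and express it through the unknown solution of a boundary value
problem. Uniqueness is referred there to the unique solvability of that
problem, which is not proved. For related HIV models, uniqueness is known
when the treatment period is short \cite{FLM,Joshi}.

Long periods are the subject of turnpike theory, surveyed in \cite{TZ}. The
exponential estimate of Tr\'elat and Zuazua is local and requires the steady
control to lie in the interior of the control set, which fails here. Global
results, such as \cite{DGSW,FKJB,Trelat,TZh}, assume strict dissipativity,
that is, the existence of a suitable storage function. To our knowledge,
neither a storage function nor a Lyapunov function for the chronic state has
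been given for the model of \cite{AHT}.

The main novelty here is the construction of both. With them we prove, for
positive initial data and in the three regimes of Section~\ref{sec:problem},
that every globally optimal pair follows an explicit constant therapy, with an
error that decays exponentially away from the ends of the treatment period
(Theorem~\ref{thm:main}). In the regime of large costs we also obtain
uniqueness for all horizons. Theorem~\ref{thm:two} shows that uniqueness is
false in general.

Several tools are borrowed. Logarithmic Lyapunov functions combined with the
arithmetic--geometric mean inequality were used for virus models by
Korobeinikov \cite{Kor}, and squares of sums of compartments appear in work of
Vargas-De-Le\'on \cite{VDL}. Steering along a branch of equilibria is an idea
used in \cite{CT}. The passage from dissipativity to exponential estimates
adapts known arguments \cite{CLLP,DGSW}, and a connectedness argument for
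non-uniqueness appears in \cite{Pighin}.

The model is
\begin{equation}\label{sys}
\left\{\begin{aligned}
x'&=\lambda-dx-\beta(1-u_1)xv,\\
y'&=\beta(1-u_1)xv-ay-pyz,\\
v'&=aN(1-u_2)y-\mu v-qvw,\\
z'&=cxyz-hz,\\
w'&=gxvw-\alpha w.
\end{aligned}\right.
\end{equation}
The variables $x,y,v,z,w$ measure healthy cells, infected cells, virus, CTLs
and antibodies. The measurable controls $u_1,u_2$, with values in $[0,1]$,
reduce new infections and virion production. We write $\xi=(x,y,v,z,w)$ and
abbreviate \eqref{sys} as $\xi'=f(\xi,u)$. Throughout, all rates and all
components of $\xi(0)=(x_0,y_0,v_0,z_0,w_0)$ are positive, and
\[
K=\frac{\lambda}{d},\qquad V=\frac{aNK}{\mu},\qquad
\phi=\frac{\alpha\beta}{g},\qquad \gamma=\frac{g}{\alpha q}.
\]
For a function $S(\xi)$ we put $S'=\nabla S\cdot f$. The letters $C$ and $\ep$
denote positive constants that may change from line to line and never depend
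on the control or on the horizon.

Section~\ref{sec:well} gives bounds that are uniform in the control.
Section~\ref{sec:analysis} treats the steady states, and
Section~\ref{sec:control} the control problem. Section~\ref{sec:num} applies
the results to the data of \cite{AHT}, and Section~\ref{sec:end} concludes.

\section{Well-posedness of solutions}\label{sec:well}

\begin{proposition}\label{p:bounds}
The solution of \eqref{sys} is global and positive. Uniformly in the control,
it is bounded and $x$ is bounded away from zero. The upper bounds on $x,y,v,z$
do not depend on $g,q,w_0$.

If $d\le a$, $K_1>K$ and $V_1>aNK_1/\mu$, then after a time $t_0$ independent
of the control the solution lies in
\[
\Omega=\{\xi>0:\ x+y\le K_1,\ v\le V_1,\ x\ge1/\Gamma_0,\ pz+qw\le\Gamma_0\},
\]
where $\Gamma_0$ does not depend on $p$, $q$ or the initial data.
\end{proposition}

\begin{proof}
Each component satisfies $\xi_i'\ge-C\xi_i$ while the solution is positive and
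bounded, so positivity persists. Next,
\[
(x+y)'\le\lambda-\min(a,d)(x+y),\qquad v'\le aNy-\mu v.
\]
For any numbers $K_1,V_1$ with $x,y\le K_1$ and $v\le V_1$, we have
$x'\ge\lambda-(d+\beta V_1)x$ and
\begin{align*}
(pz+cK_1y)'&\le c\beta K_1^2V_1-\min(a,h)(pz+cK_1y),\\
(qw+gK_1v)'&\le gaNK_1^2-\min(\alpha,\mu)(qw+gK_1v).
\end{align*}
All the assertions follow by comparison.
\end{proof}

The proof also bounds the components of $\xi(t_0)$ away from zero, uniformly
in the control. Enlarging $\Gamma_0$, we may assume that all positive steady
states lie in the interior of $\Omega$.

\section{Analysis of the model}\label{sec:analysis}

\subsection{Steady states under constant therapy}

For a constant control $\bar u=(s,0)$ with $0\le s<1$, consider the steady
state $\bar E=E(s)$ given by
\begin{gather*}
\bar x=\frac{\lambda-(1-s)\phi}{d},\qquad \bar y=\frac{h}{c\bar x},\qquad
\bar v=\frac{\alpha}{g\bar x},\\
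\bar z=\frac{c\bar x(\lambda-d\bar x)}{ph}-\frac ap,\qquad
\bar w=\frac{aNhg}{\alpha cq}-\frac\mu q.
\end{gather*}
We call it positive if all five numbers are positive. This property does not
depend on $p$ or $q$. The point $E(0)$ is the chronic state $E_4$ of
\cite{AHT}. Put
\[
\bar\beta=(1-s)\beta,\qquad b=\bar\beta\bar v,\qquad
\bar a=a+p\bar z,\qquad \bar\mu=\mu+q\bar w,
\]
so that
\begin{equation}\label{rel}
\lambda-d\bar x=b\bar x=\bar a\bar y,\qquad aN\bar y=\bar\mu\bar v.
\end{equation}
The derivative of $\bar x+\bar z$ with respect to $\bar x$ is
\[
m=1+\frac{c(\lambda-2d\bar x)}{ph}=1+\frac{b-d}{p\bar y}.
\]

Proposition 6 of \cite{AHT} asserts that $E_4$ is locally asymptotically stable
whenever it is positive. An additional hypothesis is needed.

\begin{proposition}\label{p:local}
\mbox{}
\begin{enumerate}
\item If $d\le a$, then at every positive $E(s)$ all eigenvalues of the
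Jacobian have negative real part.
\item For every $d>a$, the other rates can be chosen so that $E_4$ is positive
and unstable.
\end{enumerate}
\end{proposition}

\begin{proof}
In the linearized system use the variables
\[
\zeta_1=\frac{\delta x}{\bar x},\quad
\zeta_2=\zeta_1+\frac{\delta y}{\bar y},\quad
\zeta_3=\zeta_1+\frac{\delta v}{\bar v},\quad
\zeta_4=p\,\delta z,\quad \zeta_5=q\,\delta w.
\]
With $\psi=\zeta_2-\zeta_3$, $k_1=hp\bar z$ and $k_2=\alpha q\bar w$, it reads
\begin{gather*}
\zeta_1'=-d\zeta_1-b\zeta_3,\qquad
\zeta_2'=\zeta_1'+\bar a(\zeta_1-\psi)-\zeta_4,\qquad
\zeta_3'=\zeta_1'+\bar\mu\psi-\zeta_5,\\
\zeta_4'=k_1\zeta_2,\qquad \zeta_5'=k_2\zeta_3.
\end{gather*}
Its characteristic polynomial is
\begin{align*}
\chi(\sigma)={}&(\sigma^2+\bar a\sigma+k_1)
[\sigma^2(\sigma+d+b)+k_2(\sigma+d)]\\
&+\bar\mu\sigma[(\sigma^2+k_1)(\sigma+d)+b\sigma(\sigma+\bar a)].
\end{align*}

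(1) Let $d,b,\bar a,\bar\mu,k_1,k_2$ be any positive numbers with
$d\le\bar a$. A root on the imaginary axis would give a nonzero real solution
that is periodic or constant. Denote time averages by $\av{\cdot}$ and put
$n_0=\av{(\zeta_1')^2}/b$. The first equation gives
$\av{\zeta_1\zeta_3}=-(d/b)\av{\zeta_1^2}$ and $\av{\zeta_1'\zeta_3}=-n_0$.
The last two give $\av{\zeta_2\zeta_4}=\av{\zeta_3\zeta_5}=0$. From
$(\zeta_1+b\zeta_5/k_2)'=-d\zeta_1$ we get
$\av{\zeta_1\zeta_5}=-(k_2/b)\av{\zeta_1^2}$. Multiplying the third equation
by $\zeta_3$ and by $\zeta_1$ now yields
\[
\bar\mu\av{\psi\zeta_3}=n_0,\qquad
\bar\mu\av{\psi\zeta_1}=n_0+\av{\zeta_1\zeta_5}\le n_0.
\]
Multiplying the second equation by $\zeta_2=\zeta_3+\psi$ yields
\[
n_0+\frac{\bar ad}{b}\av{\zeta_1^2}+\bar a\av{\psi^2}
=(\bar a-d)\av{\psi\zeta_1}-(\bar a+b)\av{\psi\zeta_3}\le0.
\]
Hence $\zeta_1=\psi=0$, and then $\zeta=0$. So no root lies on the axis. The
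parameter set is connected, so it remains to test one point. When all six
parameters equal $1$, we have
$\chi=\sigma^5+4\sigma^4+6\sigma^3+6\sigma^2+3\sigma+1$. The first column of
its Routh array is $1,4,9/2,32/9,95/64,1$, which is positive.

(2) Choose $\bar a>a$ and $r>0$ with $\bar a(1+r)<d$. Put $b=\bar\mu=n$ and
$k_2=rn^2$. As $n\to\infty$, $\chi/n^2$ converges locally uniformly to
\[
(1+r)\sigma^3+(\bar a+r\bar a+rd)\sigma^2+r(k_1+\bar ad)\sigma+rk_1d.
\]
Fix $k_1$ so large that $(\bar a+r\bar a+rd)(k_1+\bar ad)<(1+r)k_1d$. This
cubic then has a root with positive real part, and so does $\chi$ for large
$n$. These parameters occur at a positive $E_4$ for the rates
\begin{gather*}
p=q=\mu=1,\qquad \beta=b,\qquad \lambda=d+b,\qquad h=\frac{k_1}{\bar a-a},\\
c=\frac{h\bar a}{b},\qquad \alpha=g=\frac{k_2}{\bar\mu-1},\qquad
N=\frac{\bar\mu\bar a}{ab}.\qedhere
\end{gather*}
\end{proof}

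For a positive $\bar E$, introduce
\begin{gather*}
X=x-\bar x,\qquad Y=y-\bar y,\qquad \nu=u_1-s,\qquad
\kappa=xv-\frac{\lambda-dx}{\bar\beta},\\
D=X^2+Y^2+|u-\bar u|^2.
\end{gather*}
Then
\begin{equation}\label{kappa}
x'=-\bar\beta\kappa+\beta\nu xv,\qquad
xv-\bar x\bar v=\kappa-dX/\bar\beta.
\end{equation}
The quantity $D$ controls the whole state.

\begin{proposition}\label{p:obs}
For solutions in a fixed bounded set and every interval $I$ of length one,
\[
\sup_I|\xi-\bar E|^2\le C\int_ID\,dt.
\]
The constant is uniform on compact sets of positive steady states $E(s)$.
\end{proposition}

\begin{proof}
Otherwise there are doses $s_n\to s$ and solutions $\xi_n$ on $[0,1]$ with
$r_n=\sup|\xi_n-E(s_n)|>0$ and $\int D_n=o(r_n^2)$. The functions
$\zeta^n=(\xi_n-E(s_n))/r_n$ satisfy
\[
(\zeta^n)'=r_n^{-1}f\bigl(E(s_n)+r_n\zeta^n,(s_n,0)\bigr)+o(1)
\quad\text{in }L^2,
\]
where the first term is bounded. Along a subsequence, $r_n\to r$ and
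$\zeta^n\to\zeta$ uniformly, with $\sup|\zeta|=1$ and $\zeta_1=\zeta_2=0$. If
$r>0$, then $\bar E+r\zeta$ solves \eqref{sys} with control $\bar u$. If
$r=0$, then $\zeta$ solves the linearization of \eqref{sys} at $\bar E$. In
both cases the first three equations give in turn $\zeta_3=0$, $\zeta_4=0$ and
$\zeta_5=0$, a contradiction.
\end{proof}

\subsection{Balance identities and global stability}

We use the conditions
\begin{gather}
(d+b)^2<4ad,\label{H}\\
\frac{(d+b)^2}{4a}+b\Bigl(1-\frac b{\bar a}\Bigr)<d.\label{G}
\end{gather}
Under \eqref{H} we have $b<2\sqrt{ad}-d\le a<\bar a$, so $\bar y<\bar x$ by
\eqref{rel}. Hence $\Delta=p\bar y(\bar x-\bar y)$ is positive, and the form
\[
Q=\frac{dX^2+(d+b)XY+aY^2}{\Delta}
\]
is positive definite. Define
\begin{align*}
S_1&=\frac1\Delta\Bigl[\frac{(x+y-2\bar y)^2}{2}+\frac pcz
+\frac{a-b}{c}\ln z\Bigr],\\
S_2&=\frac w\alpha+\gamma xv+\frac{\mu}{\alpha q}\ln w
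-\frac{\gamma aN}{c}\ln z,\\
S_3&=\frac1d\Bigl(x+\frac{\bar\beta}{g}\ln w\Bigr),\qquad
S_4=\frac{\lambda\ln x-dx}{\bar\beta}.
\end{align*}
The key identity is the first one below, in which neither control appears.

\begin{proposition}\label{p:id}
If $\bar E$ is positive and satisfies \eqref{H}, then for all $\xi>0$ and all
$u$,
\begin{align}
z-\bar z+S_1'&=(m-1)X-Q-pzY^2/\Delta,\label{i1}\\
w-\bar w+S_2'&=\gamma(x'v-aNu_2xy),\label{i2}\\
X+S_3'&=\beta\nu xv/d,\label{i3}\\
x'v-S_4'&=-\bar\beta\kappa^2/x+\beta\nu v\kappa.\label{i4}
\end{align}
\end{proposition}

\begin{proof}
We have
\[
\Delta S_1'=(x+y-2\bar y)(\lambda-dx-ay-pyz)+(pz+a-b)(xy-\bar x\bar y).
\]
The terms containing $z$ add up to $-\Delta z-pzY^2$. The others are
\[
(\bar x-\bar y+X+Y)(p\bar y\bar z-dX-aY)+(a-b)(\bar yX+\bar xY+XY).
\]
Here the constant term is $\Delta\bar z$ and the quadratic part is
$-\Delta Q$. By \eqref{rel}, the coefficient of $Y$ is
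$\bar a\bar y-b\bar x=0$, and that of $X$ is
$(b-d)(\bar x-\bar y)=(m-1)\Delta$. This proves \eqref{i1}.

In $S_2'$ the terms in $xvw$ and in $\mu xv$ cancel, which leaves
\[
S_2'=-w+\gamma x'v-\gamma aNu_2xy-\mu/q+\gamma aNh/c.
\]
This is \eqref{i2}. Identity \eqref{i3} follows from
$(\ln w)'=g(xv-\bar x\bar v)$ and \eqref{kappa}. Finally,
$x'v-S_4'=x'\kappa/x$, which gives \eqref{i4}.
\end{proof}

\begin{proposition}\label{p:global}
Let $d\le a$, and let $\bar E$ be positive and satisfy \eqref{H} and
\eqref{G}. In the function
\[
\mathcal V=\frac p{\bar a}S_1+\frac q{\bar\mu}(S_2-\gamma S_4)
-\frac{d}{b\bar x}S_3-\frac{\ln y}{\bar a}-\frac{\ln v}{\bar\mu},
\]
the logarithms of $y,v,z,w$ have negative coefficients, and on $\Omega$
\begin{equation}\label{lyap}
\mathcal V'\le-\ep(X^2+Y^2+\kappa^2)+C|u-\bar u|^2.
\end{equation}
Under the control $\bar u$, the point $\bar E$ is globally asymptotically
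stable among positive solutions.
\end{proposition}

\begin{proof}
By \eqref{rel}, the coefficients of $\ln z$ and $\ln w$ are
\[
\frac1h\Bigl(\frac{a-b}{\bar a-b}-1\Bigr)<0,\qquad
\frac1\alpha\Bigl(\frac\mu{\bar\mu}-1\Bigr)<0.
\]
Put $\theta_1=\beta(1-u_1)xv/(\bar ay)$ and
$\theta_2=aN(1-u_2)y/(\bar\mu v)$. Proposition~\ref{p:id} gives
\[
\mathcal V'\le\frac X{\bar x}-\frac{\nu}{1-s}\frac{xv}{\bar x\bar v}
-u_2\frac{xy}{\bar x\bar y}+2-\theta_1-\theta_2-\frac p{\bar a}Q
-\frac{g}{\alpha\bar\mu}
\Bigl(\frac{\bar\beta\kappa^2}{x}-\beta\nu v\kappa\Bigr).
\]
The product $\Pi=\theta_1\theta_2$ equals
$(1+X/\bar x)(1-\nu/(1-s))(1-u_2)$, and
\[
2-\theta_1-\theta_2\le2-2\sqrt\Pi\le-(\Pi-1)+(\Pi-1)^2.
\]
The terms of first order cancel. Using \eqref{kappa}, we obtain
\[
\mathcal V'\le\frac{X^2}{\bar x^2}-\frac p{\bar a}Q-\ep\kappa^2
+C|u-\bar u|\bigl(|u-\bar u|+|X|+|Y|+|\kappa|\bigr).
\]
Since $\bar a\Delta/p=b(1-b/\bar a)\bar x^2$, condition \eqref{G} says that
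$(p/\bar a)Q-X^2/\bar x^2$ is positive definite. Young's inequality now gives
\eqref{lyap}.

The function $\mathcal V$ is bounded below on $\Omega$. So for $u=\bar u$ we
have $\int_0^\infty D\,dt<\infty$, and $\xi\to\bar E$ by
Proposition~\ref{p:obs}. Stability follows from Proposition~\ref{p:local}.
\end{proof}

If the dose may vary, conditions \eqref{H} and \eqref{G} are not needed to
reach $\bar E$.

\begin{proposition}\label{p:reach}
Let $d\le a$ and let $E(s)$ be positive. There is a piecewise constant
control, eventually equal to $(s,0)$, under which $\xi(t)\to E(s)$
exponentially.
\end{proposition}

\begin{proof}
Increase the dose from $s$ until $\bar z$ vanishes. This happens at some
$s_+<1$, where $\bar x$ is the larger root of $cx(\lambda-dx)=ah$. There
$\bar x>K/2$, so $0<b<d$, and $\bar a=a$. Thus \eqref{H} holds at $s_+$.
Condition \eqref{G} reduces to $(d-b)(d+3b-4a)<0$, which also holds. By
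continuity and Proposition~\ref{p:global}, there is $s_1\in(s,s_+)$ such that
$E(s_1)$ attracts all positive solutions under the dose $s_1$.

By Proposition~\ref{p:local} and compactness, the steady states with doses in
$[s,s_1]$ attract balls of a common radius exponentially. Apply the dose $s_1$
first. Then lower it to $s$ in finitely many small steps, each time waiting
until the solution is close to the current steady state.
\end{proof}

\section{Optimal control}\label{sec:control}

\subsection{The optimization problem}\label{sec:problem}

Given a horizon $T>0$ and costs $A_1,A_2>0$, the problem of \cite{AHT} is to
maximize
\begin{equation}\label{J}
J(u)=\int_0^TL(\xi,u)\,dt,\quad L=x+z+w-\mathcal C(u),\quad
\mathcal C(u)=\frac{A_1u_1^2+A_2u_2^2}{2}.
\end{equation}
By \cite[Theorems 4.1 and 4.2]{AHT}, a maximizer exists, and each maximizer
satisfies
\begin{gather}
P'=-L_\xi-f_\xi(\xi,u)^{\top}P,\qquad P(T)=0,\label{adj}\\
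u_i=\min\bigl(1,\max(0,P\cdot f_{u_i}(\xi)/A_i)\bigr),\qquad i=1,2.\label{opt}
\end{gather}
Here $L_\xi=(1,0,0,1,1)^\top$, and $P$ is minus the adjoint vector of
\cite{AHT}. We identify an optimal pair with its continuous representative
\eqref{opt}.

The steady reward $\bar x+\bar z+\bar w-A_1s^2/2$ is a concave quadratic in
$s$, with derivative $m\phi/d-A_1s$. Its maximizer on $[0,\infty)$ is
\begin{equation}\label{dose}
s^*=\frac{\phi\,\max\{0,\ ph+c(2\phi-\lambda)\}}{A_1phd+2c\phi^2}.
\end{equation}
From now on $s=s^*$, $\bar u=(s^*,0)$, $\bar E=E(s^*)$ and
$\ell=L(\bar E,\bar u)$. Thus
\begin{equation}\label{kkt}
\text{either}\quad s^*=0\text{ and }m\le0,
\qquad\text{or}\quad m\phi/d=A_1s^*>0.
\end{equation}
We consider three regimes.
\begin{itemize}
\item[(A)] $d\le a$, $E_4$ is positive and, with $\bar x,\bar z,m$ evaluated
at $E_4$, some number $r$ satisfies
\[
0\le r\le-m,\qquad (1+r)(K-\bar x)<\bar z,\qquad
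A_1>2\beta KV\Bigl(\frac{\gamma V}{4}-\frac rd\Bigr).
\]
\item[(B)] $d<a$, some $E(s)$ is positive, $p\le\ep_0\min(1,q)$ and
$qA_1\le\ep_0$.
\item[(C)] $d\le a$, $E_4$ is positive and satisfies \eqref{H} and \eqref{G},
and $A_1,A_2\ge A_*$.
\end{itemize}
Here $\ep_0>0$ is a sufficiently small number that depends only on the rates
other than $p$ and $q$. The number $A_*$ is sufficiently large and depends
only on the rates and the initial data. Neither depends on $T$.

In (A) we have $s^*=0$, and the costs are unrestricted if $r\ge\gamma dV/4$.
In (B) the cost $A_2$ is unrestricted, and $s^*$ can be close to $1$.

\subsection{A dissipation inequality}

\begin{proposition}\label{p:diss}
In each regime $\bar E$ is positive. For suitable $K_1,V_1$ there is a smooth
function $S$ on $\{\xi>0\}$ such that
\begin{equation}\label{D1}
L-\ell+S'\le-\ep D\qquad\text{on }\Omega\times[0,1]^2.
\end{equation}
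Moreover, for every horizon and every control,
\begin{equation}\label{D2}
J(u)\le\ell T+C-\ep\int_0^TD\,dt.
\end{equation}
In regime {\rm(C)} the constants do not depend on $A_1,A_2$.
\end{proposition}

\begin{proof}
The function $S$ need not be bounded below as $z$ or $w$ tends to zero, so
\eqref{D2} requires its own argument. The interval $[0,t_0]$ contributes at
most a constant, so let $T>t_0$. Let $\eta>0$ be small, with
$z(t_0),w(t_0)\ge\eta$ for all controls. Since $D$ is bounded, any fixed
negative number is at most $-\ep D$ for a suitable $\ep$.

\smallskip\noindent\emph{Regime} (A).
Since $m\le0$, we have $b<d$, so \eqref{H} holds. Take $K_1,V_1$ so close to
$K,V$ that the strict inequalities in (A) hold with $K_1,V_1$ in their place.
By \eqref{i1}, \eqref{i3} and $m+r\le0$,
\begin{equation}\label{a1}
(1+r)X+z-\bar z+\bigl(S_1+(m+r)S_3\bigr)'\le-Q.
\end{equation}
The right side of \eqref{i4} is at most $\beta xv^2u_1^2/4$. Hence
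\eqref{i2}, \eqref{i3} and $u_1^2\le u_1$ give
\begin{multline}\label{a2}
w-\bar w-\mathcal C(u)-rX+(S_2-\gamma S_4-rS_3)'\\
\le\beta xv\Bigl(\frac{\gamma V_1}{4}-\frac rd\Bigr)u_1^2-\mathcal C(u)
\le-\ep|u|^2.
\end{multline}
The sum of \eqref{a1} and \eqref{a2} gives \eqref{D1}.

Let $t_z$ and $t_w$ be the last times in $[t_0,T]$ at which $z\ge\eta$ and
$w\ge\eta$, respectively. Integrate \eqref{a1} over $[t_0,t_z]$. The function
$S_1+(m+r)S_3$ is bounded below at $t_z$, because $z(t_z)\ge\eta$ and $S_3$ is
bounded above. On $(t_z,T]$ we have
$(1+r)X+z-\bar z\le(1+r)(K_1-\bar x)+\eta-\bar z<0$. Therefore
\[
\int_{t_0}^T[(1+r)X+z-\bar z]\,dt\le C-\ep\int_{t_0}^T(X^2+Y^2)\,dt.
\]
Next integrate \eqref{a2} over $[t_0,t_w]$. The function
$S_2-\gamma S_4-rS_3$ is bounded below at $t_w$, because $w(t_w)\ge\eta$ and
$\ln z$ has a negative coefficient. On $(t_w,T]$ we have
$w-\bar w\le\eta-\bar w<0$, while \eqref{i3} gives
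$-\int_{t_w}^TX\,dt\le S_3(\xi(T))-S_3(\xi(t_w))\le C$. Therefore
\[
\int_{t_0}^T[w-\bar w-\mathcal C(u)-rX]\,dt\le C-\ep\int_{t_0}^T|u|^2\,dt.
\]
Adding the two estimates proves \eqref{D2}.

\smallskip\noindent\emph{Regime} (B).
Suppose first that $2\phi<\lambda$. Then $\bar x>K/2$ for every dose and
$\bar z$ decreases with the dose, so $E_4$ is positive. At $E_4$, both $1-m$
and $\bar z$ are fixed positive multiples of $1/p$, while $r=\gamma dV/4$ is a
fixed multiple of $1/q$. So (A) holds if $\ep_0$ is small.

Now let $2\phi\ge\lambda$, so that $s^*>0$. Take $K_1=2K$ and $V_1=3V$. We
write $\Gamma$ for constants that depend only on the rates other than $p,q$.
Since $p\le\ep_0$ and $pA_1\le\ep_0^2$, as $\ep_0\to0$ we have
\[
s^*\to1-\frac{\lambda}{2\phi},\qquad \bar x\to\frac K2,\qquad b\to d,\qquad
p\bar z\to\frac{c\lambda^2}{4dh}-a.
\]
The last limit is positive because some $E(s)$ is positive. As $d<a$, for
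small $\ep_0$ the point $\bar E$ is positive, \eqref{H} holds, and
\begin{equation}\label{sizes}
Q\ge\frac{X^2+Y^2}{\Gamma p},\qquad \bar z\ge\frac1{\Gamma p},\qquad
\bar w\ge\frac1{\Gamma q},\qquad 0<m\le\Gamma A_1.
\end{equation}

We first estimate the virus. Put $\tilde v=v-\bar v$, $\omega=\mu+qw$ and
$G=aN(Y-u_2y)$, so that $v'=G+\bar\mu\bar v-\omega v$. The functions
\[
R_1=\frac{\tilde v^2}{2}+\frac{q\bar v}{g\bar x}(w-\bar w\ln w),\qquad
R_2=\frac\omega2(v^2-\bar v^2)-\bar\mu\bar vv
\]
satisfy
\begin{align*}
R_1'&=\tilde vG-\omega\tilde v^2
+\frac{\bar v}{\bar x}X(G-\bar\mu\tilde v-v'),\\
R_2'&=\frac{\omega'}2(v^2-\bar v^2)+Gv'-(v')^2.
\end{align*}
On $\Omega$ we have $\omega\ge\mu$, $|\omega'|\le\Gamma(|X|+|\tilde v|)$ and
$G^2\le\Gamma(Y^2+u_2xy)$. Add a small multiple of $R_2$ to $R_1$, apply
Young's inequality and rescale. This gives a function $S_5$ and a constant
$\Gamma_1$, of the same type as $\Gamma$, with
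\[
\tilde v^2+(v')^2+S_5'\le\Gamma_1(X^2+Y^2+u_2xy).
\]

Let $\delta=aN/\Gamma_1$ and $R=S_2+mS_3-\gamma Xv+\delta\gamma S_5$. By
\eqref{i2}, \eqref{i3} and \eqref{kkt},
\begin{align*}
w-\bar w-\mathcal C(u)&+\mathcal C(\bar u)+mX+R'
\le A_1s^*\nu\Bigl(\frac{xv}{\bar x\bar v}-1\Bigr)-\mathcal C(u-\bar u)\\
&+\gamma\bigl[aN(X^2+Y^2)-Xv'-\delta(v')^2-\delta\tilde v^2\bigr].
\end{align*}
The first term on the right is at most
$A_1\nu^2/4+\Gamma A_1(X^2+\tilde v^2)$, and
$-Xv'-\delta(v')^2\le X^2/(4\delta)$. Also $A_1\le\Gamma\ep_0\gamma$ and
$\gamma\le\Gamma\ep_0/p$. For small $\ep_0$, \eqref{sizes} therefore gives
\begin{equation}\label{b2}
w-\bar w-\mathcal C(u)+\mathcal C(\bar u)+mX+R'
\le\tfrac12Q-\tfrac12\mathcal C(u-\bar u).
\end{equation}
Adding \eqref{i1} proves \eqref{D1} with $S=S_1+R$.

Let $t_z$ be as before, and now let $t_w$ be the last time in $[t_0,t_z]$ at
which $w\ge\eta$. Integrate \eqref{i1} over $[t_0,t_z]$ and \eqref{b2} over
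$[t_0,t_w]$. As before, $S_1$ is bounded below at $t_z$ and $R$ is bounded
below at $t_w$. So $\int_{t_0}^T(L-\ell)\,dt$ is at most $C$ plus the integral
of the function equal to
\[
\begin{cases}
-\ep D&\text{on }[t_0,t_w],\\
mX-Q+\eta+A_1/2-\bar w&\text{on }(t_w,t_z],\\
K_1+\eta+\Gamma_0/q+A_1/2-\bar z&\text{on }(t_z,T].
\end{cases}
\]
By \eqref{sizes}, $mX-Q\le\Gamma pA_1^2\le\Gamma\ep_0^3/q$. Also
$A_1\le\ep_0/q$ and $\bar z\ge\max(1,1/q)/(\Gamma\ep_0)$. If $\ep_0$ and then
$\eta$ are small, the last two lines are bounded above by negative constants.
This proves \eqref{D2}.

\smallskip\noindent\emph{Regime} (C).
Since $s^*\to0$ as $A_1\to\infty$, Proposition~\ref{p:global} applies at
$\bar E$ with uniform constants. Both $m$ and $\mathcal C(\bar u)$ stay
bounded. For $S_0=S_1+S_2+mS_3-\gamma S_4$, Proposition~\ref{p:id} gives
\[
L-\ell+S_0'\le\nu\Bigl(\frac{m\beta}{d}xv-A_1s^*\Bigr)
+\gamma\beta\nu v\kappa-\mathcal C(u-\bar u).
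\]
By \eqref{kkt} and \eqref{kappa}, the first term is nonpositive if $s^*=0$,
and equals $(m\beta/d)\nu(\kappa-dX/\bar\beta)$ otherwise. So the right side
is at most $X^2+\kappa^2+(C-A_*/2)|u-\bar u|^2$.

Put $S=S_0+\Lambda\mathcal V$. Choose $\Lambda$ so large that $\Lambda\ep\ge2$
for the $\ep$ in \eqref{lyap}, and that $\ln z$ and $\ln w$ have negative
coefficients in $S$. Then \eqref{D1} holds for large $A_*$. This $S$ is
bounded below on $\Omega$, so integration gives \eqref{D2}.
\end{proof}

\subsection{The optimality system on long horizons}

Let $F=f_\xi(\bar E,\bar u)$ and $\bar P=-(F^\top)^{-1}L_\xi$. Our main result
is the following.

\begin{theorem}\label{thm:main}
Let the initial data be positive and assume {\rm(A)}, {\rm(B)} or {\rm(C)}.
There are constants $C,\sigma,\tau>0$, independent of $T$, such that the
following holds for every $T>0$ and every optimal pair $u$ of \eqref{sys},
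\eqref{J}.
\begin{enumerate}
\item We have $|J(u)-\ell T|\le C$ and, for $0\le t\le T$,
\[
|\xi(t)-\bar E|+|P(t)-\bar P|+|u_1(t)-s^*|+u_2(t)
\le C\bigl(e^{-\sigma t}+e^{-\sigma(T-t)}\bigr),
\]
where $s^*$ is given by \eqref{dose}.
\item For $\tau\le t\le T-\tau$ we have $u_2(t)=0$. If $m<0$, then also
$u_1(t)=0$ for these $t$.
\item In regime {\rm(C)}, the optimal pair is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an integral bound.}
The control of Proposition~\ref{p:reach} shows that $J(u)\ge\ell T-C$. With
\eqref{D2} this gives $|J(u)-\ell T|\le C$ and $\int_0^TD\,dt\le C$. By
Proposition~\ref{p:obs}, or trivially if $T<1$,
\begin{equation}\label{L2}
\int_0^T\bigl(|\xi-\bar E|^2+|u-\bar u|^2\bigr)dt\le C.
\end{equation}

\emph{Step 2: stability along the optimal trajectory.}
By Proposition~\ref{p:local}, $|e^{tF}|\le Ce^{-2\sigma t}$ for some
$\sigma>0$. Let $M(t)$ be a matrix function with $\int_0^T|M-F|^2dt\le C$. The
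inequalities of Gronwall and Cauchy--Schwarz bound its transition matrix from
time $t_1$ to time $t_2\ge t_1$ by
\begin{equation}\label{trans}
C\exp\bigl(-2\sigma(t_2-t_1)+C\sqrt{t_2-t_1}\,\bigr)
\le Ce^{-\sigma(t_2-t_1)}.
\end{equation}
By \eqref{L2} this applies to $M=f_\xi(\xi,u)$. Hence $P$ is bounded. By
variation of constants, any sufficiently small perturbation of $\xi$ decays
exponentially under the same control $u$, with constants independent of $T$
and of the starting time.

Moreover, $(P-\bar P)'=-F^\top(P-\bar P)-(M-F)^\top P$. Solving backwards and
using Young's convolution inequality, we get
\begin{equation}\label{PL2}
\int_{t_1}^{t_2}|P-\bar P|^2dt\le C|P(t_2)-\bar P|^2
+C\int_{t_1}^{t_2}\bigl(|\xi-\bar E|^2+|u-\bar u|^2\bigr)dt.
\end{equation}

\emph{Step 3: exponential decay.}
Put $\mathcal E=|\xi-\bar E|^2+|P-\bar P|^2$. We claim that
\begin{equation}\label{loc}
\int_{t_1}^{t_2}\mathcal E\,dt\le C\rho^2,\qquad
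\rho^2=\mathcal E(t_1)+\mathcal E(t_2),
\end{equation}
whenever $t_0\le t_1\le t_2-1$ and $t_2\le T$. By \eqref{L2} and \eqref{PL2}
the left side is bounded, so we may assume that $\rho$ is small.

Let $\hat u$ equal $\bar u$ on $[t_1,t_2]$ and $u$ elsewhere. Let $\hat\xi$ be
its state, and put $\zeta=\hat\xi-\xi$. By Proposition~\ref{p:local} and
Step 2,
\[
|\hat\xi-\bar E|\le C\rho e^{-\ep(t-t_1)}\ \text{ on }[t_1,t_2],\qquad
|\zeta|\le C\rho e^{-\ep(t-t_2)}\ \text{ on }[t_2,T].
\]
On $[t_2,T]$, \eqref{adj} gives
$(P\cdot\zeta)'=-L_\xi\cdot\zeta+O(|\zeta|^2)$. Thus
\[
\int_{t_2}^T[L(\hat\xi,u)-L(\xi,u)]\,dt=P(t_2)\cdot\zeta(t_2)+O(\rho^2).
\]
By \eqref{D1}, the function
$L(\cdot,\bar u)-\ell+\nabla S\cdot f(\cdot,\bar u)$ attains its maximum $0$
at the interior point $\bar E$ of $\Omega$. It therefore vanishes there
together with its gradient, which means that $\nabla S(\bar E)=\bar P$.
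Consequently
\begin{align*}
\int_{t_1}^{t_2}[L(\hat\xi,\bar u)-\ell]\,dt
&=S(\xi(t_1))-S(\hat\xi(t_2))+O(\rho^2),\\
\int_{t_1}^{t_2}[L(\xi,u)-\ell]\,dt
&\le S(\xi(t_1))-S(\xi(t_2))-\ep\int_{t_1}^{t_2}D\,dt,
\end{align*}
and $S(\hat\xi(t_2))-S(\xi(t_2))=\bar P\cdot\zeta(t_2)+O(\rho^2)$. Since $u$
is optimal,
\[
0\ge J(\hat u)-J(u)\ge\ep\int_{t_1}^{t_2}D\,dt
+(P(t_2)-\bar P)\cdot\zeta(t_2)-C\rho^2.
\]
The middle term is $O(\rho^2)$, so $\int_{t_1}^{t_2}D\,dt\le C\rho^2$.
Proposition~\ref{p:obs} and \eqref{PL2} now prove \eqref{loc}.

For $t_0\le t\le(T-1)/2$, the function $\Psi(t)=\int_t^{T-t}\mathcal E$
satisfies $\Psi\le-C\Psi'$ by \eqref{loc}. Hence $\Psi(t)\le Ce^{-t/C}$. The
function $\mathcal E$ is bounded and Lipschitz, uniformly in $T$, so
$\mathcal E(t)^2\le C\int_{t-1/2}^{t+1/2}\mathcal E$. After decreasing
$\sigma$, this gives the estimate in (1) for $\xi$ and $P$ when
$\min(t,T-t)\ge t_0+1/2$. For the remaining $t$ it follows from boundedness.

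\emph{Step 4: the controls.}
Let $E(u_1,u_2)$ be the steady state under constant doses near $\bar u$. It
differs from $E(u_1)$ only in its last component, which is
$\bar w-u_2\bar\mu/q$. Differentiating $f(E(u),u)=0$ at $\bar u$ gives
$\bar P\cdot f_{u_i}(\bar E)=L_\xi\cdot\partial_{u_i}E$. That is,
\[
\bar P\cdot f_{u_1}(\bar E)=\frac{m\phi}{d},\qquad
\bar P\cdot f_{u_2}(\bar E)=-\frac{\bar\mu}{q}<0.
\]
By \eqref{kkt}, the locally Lipschitz formula \eqref{opt} takes the value
$\bar u$ at $(\bar E,\bar P)$. This completes the proof of (1). For large
$\tau$, (1) makes $P\cdot f_{u_2}(\xi)$ negative on $[\tau,T-\tau]$, and
likewise $P\cdot f_{u_1}(\xi)$ if $m<0$. Then \eqref{opt} gives (2).

\emph{Step 5: uniqueness.}
Assume (C). The untreated solution tends to $E_4$ by
Proposition~\ref{p:global}. So for small $s^*$, the solution with constant
control $\bar u$ reaches, at a fixed time, a ball around $\bar E$ in which
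convergence is uniformly exponential. Thus $J(\bar u)\ge\ell T-C$ with $C$
independent of $A_1,A_2$. By Proposition~\ref{p:diss}, the constants in
\eqref{L2} and \eqref{trans} and the bound on $P$ are then also independent of
$A_1,A_2$.

Let $u$ and $\hat u$ be two optimal pairs, and put $\zeta=\hat\xi-\xi$. Then
$\zeta'=M\zeta+O(|\hat u-u|)$ with
$M=\int_0^1f_\xi(\xi+\theta\zeta,u)\,d\theta$. Both pairs satisfy \eqref{L2},
so \eqref{trans} applies and gives
$\|\zeta\|_\infty\le C\|\hat u-u\|_\infty$. Subtracting the adjoint equations
gives in the same way $\|\hat P-P\|_\infty\le C\|\hat u-u\|_\infty$. By
\eqref{opt},
\[
\|\hat u-u\|_\infty\le\frac{C}{\min(A_1,A_2)}\|\hat u-u\|_\infty,
\]
where $C$ does not depend on $T,A_1,A_2$. Increasing $A_*$ beyond $C$ forces
$\hat u=u$.
\end{proof}

\subsection{Existence of two optimal control pairs}

The next result shows that uniqueness fails in general. In particular, the
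threshold $A_*$ has to depend on the data.

\begin{theorem}\label{thm:two}
Fix $T>0$, positive $x_0,y_0,v_0,z_0$, and all rates except $g$ and $q$. For
all sufficiently large $A_1,A_2$ there are $g,q,w_0>0$ for which \eqref{sys},
\eqref{J} has at least two optimal pairs.
\end{theorem}

\begin{proof}
Write $w=w_0W$ and $q=q_0/w_0$. The system for $(x,y,v,z,W)$ does not involve
$w_0$. We have $J=J_0+w_0\Phi$, where $\Phi(u)=\int_0^TW\,dt$ and $J_0$ is
independent of $w_0$. Let $I(u)=\int_0^Txv\,dt$, computed with $q_0=0$; this
does not depend on $g$. In the weak $L^2$ topology the set of controls is
compact and metrizable. Since \eqref{sys} is affine in $u$, the functionals
$I$ and $\Phi$ are continuous and $J_0$ is upper semicontinuous.

Let $u^\circ$ equal $(1,0)$ on a short interval $[t_1,T]$ and zero before.
Compared with no treatment, $x(t)$ increases by an amount of exact order
$t-t_1$, while $v(t)$ changes by $O((t-t_1)^2)$. Hence
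$3\delta:=I(u^\circ)-I(0)>0$. Put $I_1=I(0)+\delta$.

Controls with $I(u)\ge I_1$ have $L^2$ norm bounded away from zero. By
Proposition~\ref{p:bounds}, $x+z$ has a bound independent of $g,q,w_0$. So for
large $A_1,A_2$ and all $g,q_0$,
\begin{equation}\label{gap}
I(u)\ge I_1\quad\Longrightarrow\quad J_0(u)\le J_0(0)-1.
\end{equation}
Fix such costs. The oscillation of $J_0$ is at most some $C_0>0$ independent
of $g$ and $q_0$.

For $q_0=0$ we have $W(t)=\exp(g\int_0^txv-\alpha t)$. Thus
$\Phi(u)\le Te^{gI_1}$ if $I(u)\le I_1$, whereas
$\Phi(u^\circ)\ge\ep e^{g(I_1+\delta)}$ with $\ep$ independent of $g$. The
solution depends continuously on $q_0$, uniformly in $u$. We can therefore fix
$g$ large and then $q_0>0$ small so that
\begin{equation}\label{jump}
\Phi(u^\circ)>(1+C_0)\max\{\Phi(u):I(u)\le I_1\}.
\end{equation}

For any $w_0$, no maximizer $u$ has $I(u)=I_1$. Indeed, $J(u)\ge J(0)$ and
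\eqref{gap} would give $w_0\Phi(u)\ge1$, and then \eqref{jump} would give
$J(u^\circ)>J(u)$.

Consider the set of $w_0>0$ for which some maximizer has $I\le I_1$, and the
set for which some maximizer has $I\ge I_1$. By compactness both sets are
closed in $(0,\infty)$, and they cover it. The first contains all small $w_0$
by \eqref{gap}, and the second contains all large $w_0$ by \eqref{jump}. So
they have a common point. At that point one maximizer has $I<I_1$ and another
has $I>I_1$.
\end{proof}

\section{Numerical examples}\label{sec:num}

The simulations of \cite{AHT} use
\begin{gather*}
\lambda=1,\quad d=0.1,\quad \beta=0.00025,\quad a=h=0.2,\quad p=0.001,\quad
c=0.03,\\
N=2000,\quad \mu=2.4,\quad g=0.00013,\quad \alpha=0.12,\quad q=0.01.
\end{gather*}
Then $K=10$, $V=5000/3$, $\phi=3/13$ and $\gamma=13/120$. At $E_4$,
\[
\bar x=\frac{100}{13},\qquad \bar z=\frac{11200}{169},\qquad
\bar w=\frac{440}{9},\qquad m=-\frac{1037}{13},\qquad b=0.03.
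\]
Take $r=5$. Then $\gamma dV/4=325/72<r<-m$ and
$(1+r)(K-\bar x)=180/13<\bar z$. So (A) holds for \emph{all} $A_1,A_2>0$. By
Theorem~\ref{thm:main}, every optimal pair vanishes on $[\tau,T-\tau]$, and
the optimal value is $\ell T+O(1)$ with $\ell\approx122.85$. Conditions
\eqref{H} and \eqref{G} also hold, since $(d+b)^2/(4a)+b=0.051125<d$. Hence
$E_4$ attracts all positive untreated solutions.

In the controlled simulations reported in \cite{AHT}, both $z$ and $w$ tend to
zero. Such a therapy earns asymptotically at most $K=10$ per day, so it cannot
be optimal on long horizons. The reason is that \eqref{J} rewards immune
responses that persist only in the presence of infection.

For an example with a high dose, replace $\beta$ by $0.005$, so that
$\phi=60/13$. Since $c\lambda^2/(4dh)=0.375>a$, the steady state with
$\bar x=K/2$ is positive. Regime (B) then applies once $p$ and $A_1$ are small
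enough. The dose $s^*$ tends to $107/120$ as $p\to0$, and the second drug is
unused on $[\tau,T-\tau]$, however cheap it is.

\section{Conclusion}\label{sec:end}

In regimes (A), (B) and (C), with positive initial data, the optimal therapy
is the constant dose \eqref{dose} of the first drug, up to exponentially
decaying boundary layers. In (C) it is unique for every horizon, although
uniqueness fails in general. The three regimes do not cover all parameters. We
have not computed $\ep_0$, $A_*$ or $\tau$, and we do not claim uniqueness in
(A) or (B). The results concern the functional \eqref{J} and are not clinical
recommendations; the first example suggests adding a penalty on the viral load
to that functional.

\begin{thebibliography}{99}

\bibitem{AHT18} K. Allali, S. Harroudi and D. F. M. Torres, Analysis and
optimal control of an intracellular delayed HIV model with CTL immune
response, \emph{Math. Comput. Sci.} 12 (2018), 111--127.

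\bibitem{AHT} K. Allali, S. Harroudi and D. F. M. Torres, Optimal control of
an HIV model with a trilinear antibody growth function, \emph{Discrete Contin.
Dyn. Syst. Ser. S}; arXiv:2105.10291.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long
time average of mean field games with a nonlocal coupling, \emph{SIAM J.
Control Optim.} 51 (2013).

\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state controllability
of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43
(2004).

\bibitem{CRS} R. V. Culshaw, S. Ruan and R. J. Spiteri, Optimal HIV treatment
by maximising immune response, \emph{J. Math. Biol.} 48 (2004), 545--562.

\bibitem{DGSW} T. Damm, L. Gr\"une, M. Stieler and K. Worthmann, An
exponential turnpike theorem for dissipative discrete time optimal control
problems, \emph{SIAM J. Control Optim.} 52 (2014).

\bibitem{FKJB} T. Faulwasser, M. Korda, C. N. Jones and D. Bonvin, On turnpike
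and dissipativity properties of continuous-time optimal control problems,
arXiv:1509.07315.

\bibitem{FLM} K. R. Fister, S. Lenhart and J. S. McNally, Optimizing
chemotherapy in an HIV model, \emph{Electron. J. Differential Equations} 1998,
no. 32, 1--12.

\bibitem{Joshi} H. R. Joshi, Optimal control of an HIV immunology model,
\emph{Optimal Control Appl. Methods} 23 (2002).

\bibitem{Kor} A. Korobeinikov, Global properties of basic virus dynamics
models, \emph{Bull. Math. Biol.} 66 (2004).

\bibitem{Pighin} D. Pighin, Nonuniqueness of minimizers for semilinear optimal
control problems, \emph{J. Eur. Math. Soc.} 25 (2023).

\bibitem{Trelat} E. Tr\'elat, Linear turnpike theorem, arXiv:2010.13605.

\bibitem{TZh} E. Tr\'elat and C. Zhang, Integral and measure-turnpike
properties for infinite-dimensional optimal control systems, arXiv:1705.02762.

\bibitem{TZ} E. Tr\'elat and E. Zuazua, Turnpike in optimal control and
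beyond: a survey, arXiv:2503.20342.

\bibitem{VDL} C. Vargas-De-Le\'on, On the global stability of SIS, SIR and
SIRS epidemic models with standard incidence, \emph{Chaos Solitons Fractals}
44 (2011).

\end{thebibliography}

\end{document}
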